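# Source Identification with Corrupted Training for Sources with Memory: Exact Error Exponent and Blinding Corruption Levels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We solve the source identification game with corrupted training for sources with memory and a defender who may use any randomised test. Barni and Tondi solved this game for memoryless sources and tests based on first order statistics. Our null hypothesis may comprise all Markov sources of a given order, or all hidden Markov sources with a given number of states. The attacker distorts the test sequence and adds, replaces or removes training samples. We find an asymptotic equilibrium and its exact false negative exponent, which is the same for targeted and non-targeted attacks. For Markov sources with positive transition probabilities, the blinding corruption level is $\bar f/(1+\bar f)$ under addition, $\bar d_H/2$ under replacement and $\bar f$ under removal, where $\bar f$ is Feldman's distance and $\bar d_H$ is Ornstein's. Binary chains show two effects of memory: addition can be arbitrarily more damaging than replacement, and statistics of any fixed order can be blinded by an arbitrarily small fraction of the corruption that the optimum test withstands.

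## I. Introduction

A detector that learns its null model from data can be attacked twice, through the sequence under test and through the training sequence. The source identification game was formulated in [2], extended to training data in [3], and related to optimal transport in [4].

The work closest to ours is that of Barni and Tondi [1], where the attacker also adds or replaces a fraction $\alpha$ of the training samples. For memoryless sources and a defender restricted to first order statistics, they obtain the equilibrium and the error exponent under targeted attacks [1, Theorems 1, 2 and 5]. For non-targeted attacks they identify the indistinguishability region, with a sketch of proof [1, Theorem 3]. They leave sources with memory and the removal of samples as directions for further work.

A restriction on the defender's statistics is also made in the later work [5], which mentions the possibility of using types of higher order; see [6] for a survey. Ziv [7] and Gutman [8] treat Markov sources with training data but no attacker. Related exponents for known memoryless sources appear in [9] and [10].

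Memory changes the problem in two ways. First, an added sample displaces all the later ones, so the attack is no longer a mixture of distributions. Second, an attacker who imitates the statistics of one order may leave traces at higher orders. Replacing types by Markov types in [1] therefore gives the wrong value for the unrestricted game. Our results are the following.

1. We determine an asymptotic equilibrium and the exact exponent over all randomised tests, for addition, replacement and removal. Knowing the test sequence while corrupting the training does not change the exponent (Theorem 1). The exponents of [1] are the memoryless case.
2. We find the false positive exponent below which the false negative probability vanishes exponentially, and above which it tends to one for every test (Theorem 2).
3. We derive the security margin and express the blinding corruption levels through the distances of Ornstein [11] and Feldman [13] (Theorem 3).
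4. We compute the blinding level in closed form for a family of binary chains, and show that the ranking of addition and replacement found in [1] can be reversed by an arbitrarily large factor (Theorem 4). We also prove that no fixed order of statistics suffices (Theorem 5), whereas an order growing arbitrarily slowly does.

Several tools are adapted from earlier work. The test is a block version of those in [8] and [1]. Randomising an attack by permutations follows [5], although we permute pieces of an alignment instead of letters. The entropy bound in Appendix C is in the spirit of Ziv and Lempel [16], and the sequential coupling there is Marton's [17].

Section II fixes the notation and Section III defines the game. Section IV solves it, Section V studies distinguishability, and Section VI concludes. Technical lemmas are in the Appendix.

## II. Notation and definitions

The alphabet $\mathcal X$ is finite and logarithms are in base 2. A *source* $\mu$ is a stationary probability measure on $\mathcal X^{\mathbb N}$, not necessarily ergodic. Its marginal on $M$ letters is $\mu_M$, and $\mu(u)$ is the probability of the word $u$. Sources form a compact convex set in the weak topology. The entropy rate $H(\mu)=\inf_M H(\mu_M)/M$ is affine and upper semicontinuous [18]. The divergence rate is
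$$\mathcal D(\mu\|W)=\limsup_{M\to\infty} \tfrac1M\mathcal D(\mu_M\|W_M).$$

Let $\hat u_M$ be the empirical distribution of the windows of length $M$ in a word $u$. We write $u_n\to\mu$ if $|u_n|\to\infty$ and $(\hat u_n)_M\to\mu_M$ for every $M$. For nonempty sets of words, $A_n\to\mu$ means that $u_n\to\mu$ for every choice of $u_n\in A_n$.

Every sequence of words whose lengths tend to infinity has a convergent subsequence, and every source is a limit of words [19]. Counting the affected windows gives:

**(P)** The limit of $u_n$ is unchanged by $o(|u_n|)$ insertions, deletions or substitutions. It is also unchanged if $u_n$ is cut at $o(|u_n|)$ places and the pieces are rearranged.

### A. Classes of sources

**Definition 1.** A source $W$ is *$K$-regular* if $W(a)\ge1/K$ for every letter $a$, and
$$K^{-1}W(u)W(v)\le W(uv)\le K\,W(u)W(v)$$
for all words $u,v$. It is *regular* if this holds for some $K$. A regular source is *uniformly mixing* if for every $\eta>0$ there is a gap $G$ with the following property: for every $M$ and every prefix, the conditional law of the $M$ letters following the prefix and the gap is within total variation $\eta$ of $W_M$.

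**Definition 2.** A nonempty class $\mathcal C$ of sources is *tame* if for every $\eta>0$ there is $K$ such that each $W\in\mathcal C$ admits a $K$-regular $W'\in\mathcal C$ with
$$W(u)\le K2^{\eta|u|}W'(u)\quad\text{for all words }u. \tag{1}$$

Any class of $K$-regular sources, with $K$ fixed, is tame. So are the class $\mathcal C_k$ of all Markov sources of order $k\ge0$ and the class of all hidden Markov sources on a given finite state set. Their members with positive kernels are regular and uniformly mixing. Appendix A verifies these facts.

For a tame class and a constant $\kappa>0$, put
$$h(\nu,\sigma)=\inf_{W\in\mathcal C}\big[\mathcal D(\nu\|W)+\kappa\mathcal D(\sigma\|W)\big]. \tag{2}$$

### B. Transportation costs

We use three costs between words of the same length $N$:

- the distortion $d(u,v)=\sum_i d(u_i,v_i)$, where $0\le d(a,b)<\infty$ and $d(a,a)=0$;
- the Hamming distance $d_H(u,v)$;
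- the edit distance $f(u,v)=N-\mathrm{LCS}(u,v)$, where LCS is the length of a longest common subsequence.

**Definition 3.** For $g\in\{d,d_H,f\}$, let
$$\bar g(\mu,\nu)=\inf\Big\{\liminf_n \frac{g(u_n,v_n)}{|u_n|}:\ |u_n|=|v_n|,\ u_n\to\mu,\ v_n\to\nu\Big\}.$$

For regular, uniformly mixing sources, Lemma 7 shows that
$$\bar g(\mu,\nu)=\lim_{N\to\infty}\frac1N\min_{U\sim\mu_N,\;V\sim\nu_N}\mathbb E\,g(U,V). \tag{3}$$
For these sources, then, $\bar d_H$ is Ornstein's distance [11], $\bar d$ is its generalisation in [12], and $\bar f$ is Feldman's distance [13], [14]. Several variants of $\bar f$ exist for general sources [15]; we always use Definition 3.

## III. Source identification game with corrupted training

### A. Structure of the game

The defender D observes a test word $v\in\mathcal X^n$ and a corrupted training word $t\in\mathcal X^m$. The genuine training word $\tau$ has length $N$, with $N/n\to\kappa\in(0,\infty)$. The attacker A has a budget of $r$ samples and chooses $t$ in a set $B(\tau)$. The table defines three versions of the game, with corruption level $\alpha\in[0,1)$, and associates a cost $\Delta$ and a constant $\beta$ with each.

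| Version | $B(\tau)$ | $\alpha$ | $\Delta$ | $\beta$ |
|---|---|---|---|---|
| Addition | supersequences of length $N+r$ | $\lim r/(N+r)$ | $f$ | $\alpha/(1-\alpha)$ |
| Replacement | words within Hamming distance $r$ | $\lim r/N$ | $d_H$ | $2\alpha$ |
| Removal | subsequences of length $N-r$ | $\lim r/N$ | $f$ | $\alpha$ |

Put $b_n=2r$ for replacement and $b_n=r$ otherwise, so that $b_n/N\to\beta$. In all three versions,
$$B(\tau)\cap B(\tau')\ne\emptyset\iff\Delta(\tau,\tau')\le b_n. \tag{4}$$
For addition, this holds because a shortest common supersequence has length $2N-\mathrm{LCS}(\tau,\tau')$.

In the addition game of [1], the whole training word is randomly permuted. Here the genuine samples keep their order. For memoryless sources, inserting the fake samples in random order at random positions reproduces the law of any attack in [1].

### B. Defender's strategies

Fix a tame class $\mathcal C$ and $\lambda>0$. Under $H_0$, the words $v$ and $\tau$ are drawn independently from the same unknown $W\in\mathcal C$. A test is any function $\varphi:\mathcal X^n\times\mathcal X^m\to[0,1]$, giving the probability of accepting $H_0$. The set $\mathcal S_D$ consists of the tests satisfying
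$$P_{fp}=\mathbb E[1-\varphi(v,t)]\le2^{-n\lambda} \tag{5}$$
for every $W\in\mathcal C$ and every randomised corruption rule $\tau\mapsto t\in B(\tau)$.

### C. Attacker's strategies

Under $H_1$, the word $\tau$ is drawn from $X\in\mathcal C$, and $y\in\mathcal X^n$ is drawn independently from $Y$. We assume that $X$ and $Y$ are regular. A presents $t\in B(\tau)$ and a test word $z$ with $d(y,z)\le nL$, where $L\ge0$. Attacks may be randomised. We distinguish three nested classes:

- a *targeted* attack chooses $(z,t)$ from $(y,\tau)$;
- a *non-targeted* attack chooses $t$ from $\tau$, and then $z$ from $(y,t)$;
- a *separate* attack chooses $t$ from $\tau$ and, independently, $z$ from $y$.

### D. Payoff

The game is zero-sum. D minimises, and A maximises, the false negative probability $P_{fn}(\varphi,A)=\mathbb E\,\varphi(z,t)$.

## IV. Asymptotic equilibrium and payoff

We will show that the exponent of $P_{fn}$ at the equilibrium is
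$$\varepsilon(\lambda)=\min\Big\{\mathcal D(\mu\|Y)+\kappa\mathcal D(\rho\|X):\ \bar d(\mu,\nu)\le L,\ \ \bar\Delta(\rho,\sigma)\le\beta,\ \ h(\nu,\sigma)\le\lambda\Big\}, \tag{6}$$
where the minimum is over four sources. Here $\mu,\nu,\rho$ describe $y,z,\tau$, while $\sigma$ describes another training word from which $t$ could have been produced. The quadruple $(X,X,X,X)$ is feasible. The minimum is attained because all the functions involved are lower semicontinuous (Lemmas 3 and 4).

### A. Optimum defender's strategy

Choose integers $\ell=\ell_n\to\infty$, as slowly as desired, with $|\mathcal X|^\ell\log n=o(n)$. Split a word $u$ into consecutive blocks of length $\ell$ and a shorter remainder. Let $[u]$ be the class of words obtained by permuting the full blocks.

The number $J_n$ of pairs of classes in $\mathcal X^n\times\mathcal X^N$ satisfies
$$J_n\le\big((n+1)(N+1)\big)^{|\mathcal X|^\ell}|\mathcal X|^{2\ell},$$
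so $\delta_n=\frac1n\log J_n\to0$. Define
$$h_n(v,\tau)=-\frac1n\log\sup_{W\in\mathcal C}W([v])\,W([\tau]).$$
The test $\varphi_n^*$ accepts $H_0$ exactly when
$$\min_{\tau:\,B(\tau)\cap[t]\ne\emptyset}h_n(v,\tau)\le\lambda+\delta_n. \tag{7}$$
It sees only $[v]$ and $[t]$, and does not depend on $X$, $Y$, $d$ or $L$.

**Lemma 1.** *The test $\varphi_n^*$ belongs to $\mathcal S_D$, and*
$$\max_{A\ \mathrm{targeted}}P_{fn}(\varphi_n^*,A)\le2^{-n(\varepsilon(\lambda)-o(1))}.$$

*Proof.* If $t\in B(\tau)$ and $(v,t)$ is rejected, then $W([v])W([\tau])<2^{-n\lambda}/J_n$ for every $W\in\mathcal C$. Summing over pairs of classes gives (5).

Let $F_n$ be the set of pairs $(y,\tau)$ that A can turn into an accepted pair. If it is empty, $P_{fn}=0$. Otherwise every attack satisfies
$$P_{fn}\le J_n\max_{(y,\tau)\in F_n}Y([y])\,X([\tau]). \tag{8}$$
Let $(y_n,\tau_n)$ attain the maximum, let $(z_n,t_n)$ be an accepted pair obtained from it, and let $\tilde\tau_n$ attain the corresponding minimum in (7). Take a subsequence realising the upper limit of $\frac1n\log$ of the right side of (8). Refine it so that
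$$y_n\to\mu,\qquad z_n\to\nu,\qquad\tau_n\to\rho,\qquad\tilde\tau_n\to\sigma.$$
By (P), the classes of these words have the same limits. We check that the quadruple is feasible in (6).

The inequality $\bar d(\mu,\nu)\le L$ holds by definition.

Next, choose $\tilde t_n\in B(\tilde\tau_n)\cap[t_n]$. Cut $\tilde\tau_n$ into consecutive, possibly empty, pieces which the corruption turns into the blocks and the remainder of $\tilde t_n$. Rearrange the pieces by the permutation taking $\tilde t_n$ to $t_n$. The resulting word $\tau'_n$ satisfies $t_n\in B(\tau_n')$, so (4) gives $\Delta(\tau_n,\tau'_n)\le b_n$. There are at most $m/\ell+1=o(n)$ pieces, so $\tau_n'\to\sigma$ by (P). Hence $\bar\Delta(\rho,\sigma)\le\beta$.

Finally, fix $\eta>0$ and take $K$ from Definition 2. By (7), (1) and Lemma 3(c),
$$2^{-n(\lambda+\delta_n)}\le\sup_{W\in\mathcal C}W([z_n])W([\tilde\tau_n])\le K^2\,2^{\eta(n+N)}\,2^{-n(h(\nu,\sigma)-o(1))}.$$
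Thus $h(\nu,\sigma)\le\lambda+(1+\kappa)\eta$ for every $\eta>0$, which proves feasibility.

Lemma 3(c) now bounds the right side of (8) by $2^{-n(\mathcal D(\mu\|Y)+\kappa\mathcal D(\rho\|X)-o(1))}$. ∎

### B. Optimum attacker's strategy

An unrestricted test can reject a small set of words even if their statistics are correct. The attack must therefore spread its output over sufficiently many words.

Call a sequence of random words $U_n$, of lengths $N_n$, *$\mu$-flat* if
$$\operatorname{supp}U_n\to\mu\qquad\text{and}\qquad\max_x\Pr\{U_n=x\}\le2^{-N_n(H(\mu)-o(1))}.$$
For such a sequence and any regular $W$, Lemma 3(a) and (b) give, uniformly in $x$,
$$\Pr\{U_n=x\}\le W(x)\,2^{N_n(\mathcal D(\mu\|W)+o(1))}. \tag{9}$$
Lemma 6 shows that any cost allowed by Definition 3 can be realised by a pair of flat words, without exceeding the budget.

**Lemma 2.** *Suppose that $\bar d(\mu,\nu)\le L$, $\bar\Delta(\rho,\sigma)\le\beta$ and $h(\nu,\sigma)<\lambda$. There are separate attacks $A_n$ with*
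$$\min_{\varphi\in\mathcal S_D}P_{fn}(\varphi,A_n)\ge2^{-n(\mathcal D(\mu\|Y)+\kappa\mathcal D(\rho\|X)+o(1))}.$$
*If $\mu=Y$, $\rho=X$ and these two sources are uniformly mixing, the attacks can be chosen so that the left side tends to one.*

*Proof.* Use Lemma 6 to construct two independent pairs:

- $(U,Z)$, of length $n$, respectively $\mu$-flat and $\nu$-flat, with $d(U,Z)\le nL$;
- $(T,T')$, of length $N$, respectively $\rho$-flat and $\sigma$-flat, with $\Delta(T,T')\le b_n$.

By (4), we can choose a word $\hat T\in B(T)\cap B(T')$ as a function of $(T,T')$.

By Lemma 3(d), some regular $W\in\mathcal C$ has $\lambda':=\mathcal D(\nu\|W)+\kappa\mathcal D(\sigma\|W)<\lambda$. Consider $H_0$ with this source and the corruption rule
$$\Pr\{\hat T=t\mid T'=\tau\}.$$
Here and below, rules are completed by arbitrary allowed outputs on conditioning values of probability zero. Applying (9) to $Z$ and $T'$, and then (5), we get
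$$\mathbb E[1-\varphi(Z,\hat T)]\le2^{n(\lambda'+o(1))}\,2^{-n\lambda}\longrightarrow0, \tag{10}$$
uniformly over $\varphi\in\mathcal S_D$.

Under $H_1$, let A use the two rules
$$\Pr\{Z=z\mid U=y\},\qquad\Pr\{\hat T=t\mid T=\tau\}.$$
This is a separate attack. Applying (9) to $U$ and $T$, with the sources $Y$ and $X$, gives
$$\mathbb E\,\varphi(Z,\hat T)\le2^{n(\mathcal D(\mu\|Y)+\kappa\mathcal D(\rho\|X)+o(1))}P_{fn}(\varphi,A_n).$$
Together with (10), this proves the first claim.

For the second claim, Lemma 6 allows the law of $(U,T)$ to be within total variation $o(1)$ of $Y_n\times X_N$. Then $P_{fn}\ge\mathbb E\,\varphi(Z,\hat T)-o(1)$, and (10) applies. ∎

### C. Equilibrium point and payoff

**Theorem 1 (Asymptotic equilibrium and payoff).** *Let $\mathcal C$ be tame, let $X\in\mathcal C$ and $Y$ be regular, and let $\lambda>0$, $L\ge0$, $\alpha\in[0,1)$. In each of the three versions of the game there are separate attacks $A_n^*$ such that*
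$$\lim_{n\to\infty}-\frac1n\log\max_{A\ \mathrm{targeted}}P_{fn}(\varphi_n^*,A)
=\lim_{n\to\infty}-\frac1n\log\min_{\varphi\in\mathcal S_D}P_{fn}(\varphi,A_n^*)
=\varepsilon(\lambda).$$
*Thus $(\varphi_n^*,A_n^*)$ is a saddle point for the error exponent in the targeted, non-targeted and separate games.*

*Proof.* Let $(\mu,\nu,\rho,\sigma)$ attain (6), let $X,Y$ be $K$-regular, and fix $\theta\in(0,1)$. By Lemma 3(d), choose a regular $W\in\mathcal C$ with
$$\mathcal D(\nu\|W)+\kappa\mathcal D(\sigma\|W)\le(1+\theta)\lambda.$$
Replace each source $\pi$ of the quadruple by $(1-\theta)\pi+\theta W$. By Lemma 4, the two cost constraints still hold. By Lemma 3(a), the new value of $h$ is at most $(1-\theta^2)\lambda<\lambda$, and the new objective is at most $\varepsilon(\lambda)+2\theta(1+\kappa)\log K$.

Apply Lemma 2 and let $\theta$ tend to zero sufficiently slowly with $n$. This gives attacks $A_n^*$ for which
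$$2^{-n(\varepsilon(\lambda)+o(1))}\le\min_\varphi P_{fn}(\varphi,A_n^*)\le P_{fn}(\varphi_n^*,A_n^*)\le\max_AP_{fn}(\varphi_n^*,A).$$
Lemma 1 supplies the matching upper bound. ∎

*Remark (letters of probability zero).* If $X,Y$ are regular only on sub-alphabets, restrict $\rho,\mu$ in (6) to those sub-alphabets, with $\min\emptyset=\infty$. Lemma 1 holds because only words of positive probability matter in (8). Lemma 2 holds because the first word in Lemma 4 can be moved into the sub-alphabet by $o(N)$ substitutions before the repair step. Applying Lemma 2 to minimisers for smaller values of $\lambda$ proves Theorem 1 wherever $\varepsilon$ is left-continuous. This excludes at most countably many $\lambda$.

### D. Memoryless sources

Let $\mathcal C=\mathcal C_0$ and let $X,Y$ be memoryless. For any sources $\mu,\nu$ and any memoryless $W$,
$$\mathcal D(\mu\|W)\ge\mathcal D(\mu_1\|W_1),\qquad\bar d(\mu,\nu)\ge\mathrm{EMD}(\mu_1,\nu_1),$$
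$$\bar d_H(\mu,\nu)\ge\bar f(\mu,\nu)\ge\tfrac12\|\mu_1-\nu_1\|_1,$$
where EMD is the single-letter transportation cost. The last bound follows by counting each letter in a common subsequence. For memoryless $\mu,\nu$ all these bounds are equalities; for the costs, repeat an optimal single-letter coupling independently.

Hence (6) is the minimum of $\mathcal D(P\|Y_1)+\kappa\mathcal D(R\|X_1)$ over distributions $P,V,R,R'$ on $\mathcal X$ with
$$\mathrm{EMD}(P,V)\le L,\qquad\|R-R'\|_1\le2\beta,\qquad\min_Q\big[\mathcal D(V\|Q)+\kappa\mathcal D(R'\|Q)\big]\le\lambda.$$
These are the exponents of [1]. In its addition game $\kappa=(1-\alpha)c$, where $c=m/n$. This is the weight used in the proof of [1, Lemma 1], although the limiting statistic is written $h_c$ there.

## V. Source distinguishability

### A. Ultimate achievable performance

Define
$$\lambda^*=\min\{h(\nu,\sigma):\ \bar d(Y,\nu)\le L,\ \bar\Delta(X,\sigma)\le\beta\}.$$

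**Theorem 2.** *Under the assumptions of Theorem 1, $\varepsilon(\lambda)>0$ if and only if $\lambda<\lambda^*$. As $\lambda\downarrow0$, the exponent tends to the value of (6) at $\lambda=0$. If $X,Y$ are uniformly mixing and $\lambda>\lambda^*$, separate attacks force $P_{fn}\to1$ uniformly over $\mathcal S_D$.*

*Proof.* By Lemma 3(a), the objective in (6) vanishes only when $\mu=Y$ and $\rho=X$. Since the minimum is attained, the first claim follows.

As $\lambda\downarrow0$, any limit point of minimisers is feasible for $\lambda=0$. Lower semicontinuity and the bound $\varepsilon(\lambda)\le\varepsilon(0)$ give the second claim. The third follows from Lemma 2. ∎

### B. Security margin and blinding corruption level

Call $X$ and $Y$ *distinguishable* if $\varepsilon(\lambda)>0$ for some $\lambda>0$. By Theorem 2, this happens exactly when $L$ is smaller than the security margin
$$\mathcal{SM}_\alpha(X,Y)=\min\{\bar d(Y,\nu):\ h(\nu,\sigma)=0,\ \bar\Delta(X,\sigma)\le\beta\}.$$
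When only the training is attacked, the condition reduces to a distance between the two sources.

**Theorem 3 (Blinding corruption levels).** *Let $\mathcal C$ be $\mathcal C_k$ or a class of $K$-regular sources, and let $X,Y\in\mathcal C$ be regular. Suppose that $L=0$ and $d(a,b)>0$ for $a\neq b$. Then $X,Y$ are distinguishable if and only if $\alpha<\alpha_b$, where*
$$\alpha_b^{\rm add}=\frac{\bar f(X,Y)}{1+\bar f(X,Y)},\qquad\alpha_b^{\rm rep}=\frac{\bar d_H(X,Y)}2,\qquad\alpha_b^{\rm rem}=\bar f(X,Y).$$

*Proof.* By Lemma 4, $\bar d(Y,\nu)=0$ forces $\nu=Y$. It therefore suffices to show that $h(Y,\sigma)=0$ forces $\sigma=Y$. Distinguishability is then equivalent to $\beta<\bar\Delta(X,Y)$, and the table in Section III gives the formulas.

Choose regular $W_j\in\mathcal C$ with $\mathcal D(Y\|W_j)\to0$ and $\mathcal D(\sigma\|W_j)\to0$.

If $\mathcal C=\mathcal C_k$, let $w_j$ and $w_Y$ be the transition kernels. For every source $\pi$,
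$$\mathcal D(\pi\|W_j)=-\sum_{u\in\mathcal X^k,\,a}\pi(ua)\log w_j(a|u)-H(\pi).$$
For $\pi=Y$ this equals $\sum_uY(u)\mathcal D(w_Y(\cdot|u)\|w_j(\cdot|u))$, so $w_j\to w_Y$. Since $w_Y$ is positive, taking $\pi=\sigma$ gives $\mathcal D(\sigma\|Y)=0$, and so $\sigma=Y$.

In the other case, a subsequence of $W_j$ converges to a $K$-regular source $W$. The uniform estimate (12) gives $\mathcal D(Y\|W)=\mathcal D(\sigma\|W)=0$. Hence $Y=W=\sigma$. ∎

### C. Binary Markov sources

For memoryless sources, $\alpha_b^{\rm rep}\le\alpha_b^{\rm add}$ [1]. We now show that memory can reverse this inequality. Let $S_p$ be the stationary binary chain that changes letter with probability $p\in(0,1)$. Throughout this subsection and the next, $\mathcal C=\mathcal C_1$, $X=S_p$, $Y=S_q$, $d=d_H$ and $L=0$.

**Theorem 4.** *(a) If $p+q\ge1$, then*
$$\bar f(S_p,S_q)=\frac{|p-q|}2,\qquad\alpha_b^{\rm add}=\frac{|p-q|}{2+|p-q|}.$$
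*(b) For every $\eta>0$ there are $p,q$ with $\alpha_b^{\rm add}<\eta$ and $\alpha_b^{\rm rep}>\frac14-\eta$.*

*Proof.* (a) We may assume $p>q$. Words of length $N$ converging to $S_p$ and $S_q$ have $pN+o(N)$ and $qN+o(N)$ runs. A deletion never increases the number of runs and lowers it by at most two. Hence $\bar f\ge(p-q)/2$.

For the reverse bound, put $s=(p-q)/(p+q)$. The assumption gives $p-s\ge q$. The run lengths of $S_p$ are independent and geometric with parameter $p$. Mark each run of length one independently with probability $s/p$, so that each run is marked with probability $s$.

Divide the runs into groups, starting at an unmarked run and retaining it. If the next run is marked, delete it, retain the run after it whether marked or not, and repeat. If the next run is unmarked, close the group and start a new one with that run.

The retained letters of a group merge into one run, and successive groups give alternating letters. Apart from this alternation, the groups are independent and identically distributed. A group has on average $s/(1-s)=(p-q)/(2q)$ deleted letters and $(1+s)/(1-s)=p/q$ original runs. Almost surely, the first $j$ groups therefore have $j/q+o(j)$ original letters, of which $j(p-q)/(2q)+o(j)$ are deleted.

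A merged run ends after its first letter with probability
$$\frac{p-s}{1-s}(1-s)=p-s.$$
After any later letter, it ends with conditional probability $p(1-s)\ge p-s$. Both probabilities are at least $q$. We can thus couple the merged runs, independently, with geometric runs of parameter $q$ that are at least as long.

These longer runs form a realisation of $S_q$. The first $j$ of them have total length $j/q+o(j)$ and contain the retained word as a subsequence. Truncating the two realisations to equal length gives $\bar f\le(p-q)/2$.

(b) We first prove that, for fixed $p\in(0,1)$,
$$\liminf_{q\downarrow0}\bar f(S_p,S_q)\ge\tfrac12. \tag{11}$$
The sources $S_q$ converge to the equal mixture $S_0$ of the two constant sequences. By lower semicontinuity, it suffices to bound $\bar f(S_p,S_0)$.

Let $u_n\to S_p$ and $v_n\to S_0$ have length $N$. Then $v_n$ has $o(N)$ runs, and so does a longest common subsequence. Cut $u_n$ into intervals, one for each run of that subsequence. Let $u_n^0$ and $u_n^1$ be the concatenations of the intervals used for zeros and for ones. By (P), $u_n^0u_n^1\to S_p$.

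The source $S_p$ is ergodic, hence an extreme point of the set of sources. Along subsequences, each of $u_n^0,u_n^1$ therefore either has length $o(N)$ or converges to $S_p$. The zeros of $u_n^0$ and the ones of $u_n^1$ thus total $N/2+o(N)$. This bounds the LCS and proves (11).

Complementing every second letter preserves $d_H$ and maps the marginals of $S_p$ to those of $S_{1-p}$. By (3),
$$\bar d_H(S_p,S_q)=\bar d_H(S_{1-p},S_{1-q})\ge\bar f(S_{1-q},S_{1-p}).$$
Fix $q>\max\{1/2,1-\eta\}$ and take $p>q$ close enough to one. Part (a), (11) and Theorem 3 give the claim. ∎

As an example, take $p=0.99$ and $q=0.9$, so that $\alpha_b^{\rm add}\approx0.043$. Letters ten places apart in $S_p$ differ with probability $(1-(1-2p)^{10})/2$, and a substitution affects at most two such pairs. Hence $\bar d_H\ge(0.98^{10}-0.8^{10})/4$ and $\alpha_b^{\rm rep}>0.088$.

### D. Statistics of fixed order

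Say that a test has *order $\ell$* if it sees $t$ only through its last $\ell$ letters and the counts of its windows of length $\ell$, recorded separately for each starting position modulo $\ell$. Its dependence on $v$ is unrestricted. This includes tests based on Markov types of order $\ell-1$, and test (7) with a fixed block length.

**Theorem 5.** *For every $\ell$ and $\eta>0$ there are $p,q$ with $\alpha_b^{\rm add}>\frac13-\eta$ for which the following holds. At every addition level $\alpha\ge\eta$, an attack on the training alone forces $P_{fn}\to1$ for all tests of order $\ell$ in $\mathcal S_D$.*

*Proof.* Fix $p\in(0,1)$ with $4\ell p<\eta$. By (11), choose $q<p$ with $\alpha_b^{\rm add}>1/3-\eta$.

Let $\mathrm{sk}(u)$ be obtained from $u$ by shortening each run of length at least $2\ell$, by a multiple of $\ell$, to a length in $[\ell,2\ell)$. For independent $\tau\sim X_N$ and $\tau'\sim Y_N$, form
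$$t=\tau\ \mathrm{sk}(\tau')\ 0^a1^b,\qquad t'=\mathrm{sk}(\tau)\ \tau'\ 0^{a'}1^{b'}.$$
With probability tending to one, each letter occurs at most $N/2+2\ell pN+o(N)$ times before the final padding, in both words. Also $m\ge(1+\eta)N-o(N)$. On this event we can choose $a,b,a',b'\ge\ell$ so that both words have $\lfloor m/2\rfloor$ zeros and $\lceil m/2\rceil$ ones.

Counting letters shows that $a\equiv a'$ and $b\equiv b'$ modulo $\ell$. Both words therefore arise from the same word $\mathrm{sk}(\tau)\,\mathrm{sk}(\tau')\,0^{a_0}1^{b_0}$, with $a_0,b_0\in[\ell,2\ell)$, by repeatedly extending a run of length at least $\ell$ by $\ell$ letters.

Each extension adds one constant window in each residue class and changes no other count. The two words need equally many extensions for each letter, and both end in $1^\ell$. Every test of order $\ell$ thus treats them identically.

Under $H_1$, let A draw $\tau'$ privately and present $t\in B(\tau)$. Compare this with $H_0$ for $W=Y$, where the genuine training word is $\tau'$ and A draws $\tau$ privately and presents $t'\in B(\tau')$. If the padding is impossible, A presents any allowed word. In both cases the test word is drawn independently from $Y$. Hence $P_{fn}\ge1-2^{-n\lambda}-o(1)$. ∎

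## VI. Conclusions

We have determined the error exponent of the game with corrupted training for unrestricted tests and a class of sources that includes Markov and hidden Markov models. Replacement is governed by Ornstein's distance, while addition and removal are governed by Feldman's. Both distances reduce to total variation for memoryless sources, which explains why one distance suffices in [1].

The exponent (6) is in general a variational formula over stationary processes. We do not give a finite-dimensional expression for it; even for two-state chains, $\bar d_H$ need not be attained by a Markov coupling [20]. Our equilibrium is a saddle point of the exponent, and we do not claim the dominance property that holds within the restricted class of tests of [1]. An efficient implementation of (7), and the value of $\bar f(S_p,S_q)$ for $p+q<1$, are left open.

## Appendix

### A. Regular sources and tame classes

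We first verify the examples of Section II. Suppose that a chain $W$ of order $k$ has all transition probabilities at least $\gamma>0$. Every letter then has conditional probability at least $\gamma$ given any preceding word. The product expansions of $W(uv)/W(u)$ and $W(v)$ differ only in their first $k$ factors. Hence $W$ is $\gamma^{-(k+1)}$-regular.

A hidden Markov source is specified by a kernel $w(a,\omega'|\omega)$ for the emitted letter and the next state, together with a stationary state law. If $w\ge\gamma$, every state has probability at least $\gamma$ given any emitted word. The source is therefore $\gamma^{-1}$-regular. In both cases the underlying finite chain forgets its initial state, which gives uniform mixing.

For an arbitrary kernel $w$ of either kind, let $w'$ be the mixture of $w$, with weight $2^{-\eta}$, and the uniform kernel. Its entries have a positive lower bound independent of $w$, and so do its stationary probabilities. Comparing paths using $w\le2^\eta w'$ proves (1).

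**Lemma 3.** *Let $W$ be $K$-regular and put $C_M(\mu,W)=-\frac1M\sum_{u\in\mathcal X^M}\mu(u)\log W(u)$.*

*(a) The limit $C=\lim_MC_M$ exists, and*
$$|C(\mu,W)-C_M(\mu,W)|\le\frac{\log K}M,\qquad\mathcal D(\mu\|W)=C(\mu,W)-H(\mu). \tag{12}$$
*The function $\mathcal D(\cdot\|W)$ is affine, lower semicontinuous and at most $2\log K$. It vanishes only at $W$, and $W$ is ergodic.*

*(b) If $u_n\to\mu$, then $-\frac1{|u_n|}\log W(u_n)\to C(\mu,W)$.*

*(c) If $A_n\subseteq\mathcal X^{N_n}$ and $A_n\to\mu$, then $W(A_n)\le2^{-N_n(\mathcal D(\mu\|W)-o(1))}$. Both (b) and (c) are uniform over $K$-regular $W$.*

*(d) For a tame class, $h$ is lower semicontinuous, and the infimum in (2) may be restricted to regular members.*

*Proof.* (a) The sequence $MC_M+\log K$ is subadditive and $MC_M-\log K$ is superadditive. This gives (12), so $C$ is continuous and affine in $\mu$. The upper bound follows from $W(u)\ge K^{-2|u|}$.

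If $E$ is an invariant event, regularity gives $W(F\cap E)\ge K^{-1}W(F)W(E)$ for cylinders $F$, and hence for all events $F$. Taking $F=E^c$ shows that $W$ is ergodic.

If $\mathcal D(\mu\|W)=0$, then (12) and $H(\mu_M)\ge MH(\mu)$ give $\mathcal D(\mu_M\|W_M)\le\log K$ for every $M$. Thus $\mu\ll W$. A stationary measure absolutely continuous with respect to an ergodic one equals it.

(b) Let $|u|=N$. For each offset $0,\dots,M-1$, cut $u$ into full blocks of length $M$ and two shorter ends. The quantity $-\log W(u)$ differs from the sum of $-\log W$ over the blocks by at most $(N/M+1+4M)\log K$. Every window occurs as a block for exactly one offset. Average over the offsets, let $N\to\infty$, and then let $M\to\infty$ using (12).

(c) Let $U$ be uniform on $A_n$. The same cuts, with subadditivity and concavity of entropy, give
$$\log|A_n|\le\frac{N_n}MH(\mathbb E\,\hat U_M)+2M\log|\mathcal X|.$$
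Hence $\log|A_n|\le N_n(H(\mu)+o(1))$. Combine this with (b), applied to the most probable word in $A_n$.

(d) Let $h^K$ be the infimum in (2) over $K$-regular members. Inequality (1) gives $\mathcal D(\mu\|W')\le\mathcal D(\mu\|W)+\eta$. Thus $h\le h^K\le h+(1+\kappa)\eta$ for the corresponding $K$. By (12), the functions $C(\cdot,W)$ are equicontinuous over $K$-regular $W$, so $h^K$ is lower semicontinuous. The uniform limit $h$ is lower semicontinuous as well. ∎

### B. Regularity of the transportation costs

**Lemma 4.** *For $g\in\{d,d_H,f\}$, the function $\bar g$ is jointly convex and lower semicontinuous, and $\bar g(\mu,\mu)=0$. Suppose that*
$$N_n\to\infty,\qquad b_n\ge0,\qquad b_n/N_n\to b\ge\bar g(\mu,\nu).$$
*Then there are words $u_n\to\mu$ and $v_n\to\nu$ of length $N_n$ with $g(u_n,v_n)\le b_n$.*

*Proof.* Taking equal words gives $\bar g(\mu,\mu)=0$.

Let $(\mu^i,\nu^i)\to(\mu,\nu)$. For each $i$, choose two words of equal length at least $i$ whose window distributions, up to length $i$, are within $1/i$ of the marginals of $\mu^i,\nu^i$, and whose cost per letter is at most $\bar g(\mu^i,\nu^i)+1/i$. These words converge to $\mu,\nu$. This proves lower semicontinuity. Applied to a constant sequence, it also gives pairs whose cost per letter tends to $\bar g(\mu,\nu)$.

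All three costs are subadditive under concatenation of pairs. To reach a prescribed length $N$, take one of the pairs just constructed, of length tending to infinity but $o(N)$. Repeat it and pad both words with the same $o(N)$ letters. The limits remain $\mu,\nu$, and the cost is at most $N\bar g(\mu,\nu)+o(N)$. Concatenating two such pairs, with lengths in proportion $\theta:(1-\theta)$, proves convexity.

It remains to remove an excess cost of $o(N)$. We use the following *repair step*, which alters only $v$.

- For $d$ or $d_H$, set $v_i=u_i$ at a position of positive cost.
- For $f$, fix an optimal matching. Delete an unmatched letter of $v$, and insert a copy of an unmatched letter of $u$ at a position compatible with the matching.

Whenever the cost is positive, this step lowers it by at least a fixed positive constant. Thus $o(N)$ steps suffice, and (P) preserves the limits. ∎

### C. Flat couplings

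**Lemma 5.** *Let $\mu$ be regular and uniformly mixing. If $U$ has law $P_N$ on $\mathcal X^N$ and $\mathcal D(P_N\|\mu_N)=o(N)$, then $U$ can be coupled with $U'\sim\mu_N$ so that $\mathbb E\,d_H(U,U')=o(N)$.*

*Proof.* Fix $\eta>0$, a corresponding gap $G$, and $M$. Divide the positions into blocks of length $M$ separated by gaps of length $G$. Under $\mu$, the law of a block given any values of the earlier blocks is within total variation $\eta$ of $\mu_M$.

Compare the conditional laws of a block under $P_N$ and $\mu_N$, given the earlier blocks of $U$. By data processing, the chain rule and Pinsker's inequality, their expected total variation distance, averaged over the blocks, is $o(1)$.

Generate the blocks of $U$ and $U'$ successively, using maximal couplings of their respective conditional laws. The expected fraction of unequal blocks is at most $2\eta+o(1)$. Fill the remaining positions from the appropriate conditional laws. Then
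$$\frac1N\mathbb E\,d_H(U,U')\le2\eta+\frac G{M+G}+o(1).$$
Let $M\to\infty$ and then $\eta\to0$. ∎

**Lemma 6.** *Under the assumptions of Lemma 4, there are random words $(U_n,V_n)$ of length $N_n$, respectively $\mu$-flat and $\nu$-flat, with $g(U_n,V_n)\le b_n$ always. If $\mu$ is regular and uniformly mixing, the law of $U_n$ can also be taken within total variation $o(1)$ of $\mu_{N_n}$.*

*Proof.* Take the words $u=u_n$ and $v=v_n$ of Lemma 4, and write $N=N_n$. Display them as the two rows of a sequence of columns. For $d$ and $d_H$, the columns are $(u_i,v_i)$. For $f$, use an optimal matching, with columns $(a,a)$, $(a,-)$ and $(-,a)$, where $-$ is a blank. There are at most $2N$ columns.

Fix $\ell$ and cut the columns into $j\le2N/\ell+1$ consecutive groups of at most $\ell$ columns each. Permute the groups uniformly at random and erase the blanks. The resulting rows $U,V$ have length $N$, and $g(U,V)\le g(u,v)$.

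The groups cut $u$ into $j$ pieces of lengths between $0$ and $\ell$. Let $Q$ be the empirical distribution of these pieces, and let $a_\ell$ be the number of words of length at most $\ell$. The permuted list is uniform on a type class of size at least $(j+1)^{-a_\ell}2^{jH(Q)}$. A given word arises from at most $(\ell+1)^j$ lists, one for each choice of piece lengths. Therefore
$$\max_x\Pr\{U=x\}\le(\ell+1)^j(j+1)^{a_\ell}\,2^{-jH(Q)}. \tag{13}$$

We claim that, for fixed $\ell$,
$$\liminf_n\frac{jH(Q)}N\ge H(\mu). \tag{14}$$
Fix $M>2\ell$. For $x\in\mathcal X^M$, let $\psi(x)$ be the maximum of $\prod_iQ(w_i)$ over factorisations
$$x=x'w_1\cdots w_sx'',\qquad|x'|,|x''|\le\ell,\qquad1\le|w_i|\le\ell.$$
For any prescribed total length, the sum of $\prod_iQ(w_i)$ over lists of nonempty words is at most one. This follows by induction on that length, separating the first word. Summing also over $x',x''$ gives $\sum_x\psi(x)\le a_\ell^2$.

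Factorise each window of $u$ using the nonempty pieces that it contains entirely. Each piece lies in at most $M$ windows, and the sum of $-\log Q$ over all pieces is $jH(Q)$. Nonnegativity of divergence gives
$$H(\hat u_M)\le2\log a_\ell-\sum_x\hat u_M(x)\log\psi(x)\le2\log a_\ell+\frac{M\,jH(Q)}{N-M+1}.$$
Divide by $M$, let $n\to\infty$, and then let $M\to\infty$. This proves (14).

By (13) and (14),
$$\limsup_n\frac1N\log\max_x\Pr\{U=x\}\le-H(\mu)+\frac{2\log(\ell+1)}\ell.$$
The same argument applies to $V$ and $\nu$. Now let $\ell$ grow sufficiently slowly with $n$. The probability bounds required for flatness follow. Since $j=o(N)$, the supports converge by (P). This proves the first assertion.

For the second, (9) with $W=\mu$ shows that the law of $U$ has divergence $o(N)$ from $\mu_N$. By Lemma 5, we can adjoin $U'\sim\mu_N$ to $(U,V)$ so that the event
$$E=\{d_H(U,U')\le\eta_nN\}$$
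has probability tending to one, for some $\eta_n\to0$. On $E$ we have $g(U',V)\le b_n+O(\eta_nN)$. Apply $O(\eta_nN)$ repair steps to obtain $V'$ with $g(U',V')\le b_n$.

Take the pair $(U',V')$ conditioned on $E$. Its first marginal is within $o(1)$ of $\mu_N$ in total variation. Both supports have the required limits by (P). Only $2^{o(N)}$ words lie within $O(\eta_nN)$ edits of a given word, so the largest point probabilities exceed those of $U,V$ by a factor of at most $2^{o(N)}$. Both words are therefore flat. ∎

**Lemma 7.** *Equation (3) holds for regular, uniformly mixing sources $\mu,\nu$.*

*Proof.* By the ergodic theorem, there are sets of words of length $N$ that converge to $\mu$ and to $\nu$ and whose respective probabilities tend to one. Under any coupling, some pair in the product of these sets has cost at most $\mathbb E\,g(U,V)/(1-o(1))$. Hence $\bar g(\mu,\nu)$ is at most the lower limit in (3).

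Conversely, Lemma 6 gives flat words $U,V$ of each length $N$ with $g(U,V)\le N\bar g(\mu,\nu)$. By (9) and Lemma 5, they can be coupled with words of laws $\mu_N,\nu_N$ at expected Hamming distance $o(N)$. One substitution changes $g$ by a bounded amount. Hence the upper limit in (3) is at most $\bar g(\mu,\nu)$. ∎
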